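# THE OPTIMAL VALUE OF A STOCHASTIC CONVEX PROBLEM AS A FUNCTION OF THE DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly which functions occur as the optimal value of a stochastic control problem, regarded as a function of the length of its discrete delay. The problems considered have affine dynamics, random coefficients, an initial path of bounded variation, convex costs with Lipschitz gradients, and a uniformly convex control penalty. Their value curves form an explicit function space, and every member of this space arises from tracking a delayed three-dimensional Brownian motion. In particular, the $L^2$-modulus of continuity of the value is always $O(h\log(1/h))$, the logarithm is needed, and the value can be nowhere differentiable. For deterministic autonomous data, a quadratic penalty and a constant initial path, we obtain a formula for the derivative whenever the horizon is not a multiple of the delay.

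*Keywords:* Conjugate duality; sensitivity to delay; stochastic delay differential equation; random coefficients; Takagi function

2020 Mathematics Subject Classification: Primary 93E20; Secondary 49K40; 60J65

## 1. Introduction

The delay in a control model is usually estimated, and sometimes it is chosen by the designer of the system. In either case one would like to know how the optimal cost responds when the delay changes.

Wang, Hodge and Le [12] extended the conjugate duality theories of Bismut [3] and of Tsoutsinos and Vinter [10] to the minimization of

$$\mathbb E\Big[\int_0^T L(t,X(t),X(t-\delta),\dot X(t),H_X(t))\,\mathrm dt+l(X(T))\Big]$$

over Itô processes with drift $\dot X$ and diffusion coefficient $H_X$, where $L$ and $l$ are random convex functions. Their dual problem contains a process $\dot Q$ which prices perturbations of the delayed variable. They keep $\delta$ fixed, but a change of $\delta$ is itself such a perturbation. Formally, the value $V$ should therefore satisfy

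$$V'(\delta)=-\mathbb E\int_0^T\langle \dot Q(t),\mathrm dX(t-\delta)\rangle+\text{an Itô correction}.$$

This integral has no evident meaning, because $\dot Q(t)$ anticipates the increment against which it is integrated. We are led to ask whether delay has a marginal price at all and, more generally, which curves $\delta\mapsto V(\delta)$ are possible.

For deterministic systems, differentiability with respect to the delay is studied in [7] and [8], and continuity of extremals in [4]. For stochastic systems, the closest work that we know is that of Son *et al.* [9]. They obtain estimates of order $|\delta-\delta'|^{1/2}$ for the solutions of uncontrolled nonlinear equations and, under nondegeneracy, for their laws. We know of no earlier description of the possible value curves.

In this paper we give a complete description under Assumptions 2.1–2.3, which require affine dynamics, Lipschitz cost gradients and uniform convexity in the control. A function is a value curve if and only if it is a sum $\sum_j w_j$, where $w_j$ has height $O(2^{-j})$ and bounded mean-square slope on each dyadic interval of length $2^{-j}$. Thus, at almost every delay, $V$ is Lipschitz up to logarithms, and so is far more regular than the state. Nevertheless, a marginal price need not exist at any delay.

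Necessity follows by using $\dot Q$ to approximate $V$, near each delay, by a function in the Sobolev space $H^1$. Sufficiency is harder. By duality, it reduces to a sharp lower bound for the supremum of $\int\epsilon\,\mathrm dF(W)$ over functions $F$ with bounded Hessian, where $W$ is a Brownian motion. This regularity lies just below that at which stochastic integrals are known to be pathwise continuous in the integrand in all dimensions (see [6]). As in the lower bound of Ajtai, Komlós and Tusnády [1] for optimal matchings, we construct a test function one scale at a time. The new ingredient is the use of rare configurations of the path to reduce the Hessian accumulated at coarser scales, which allows the gains from all scales to be added.

The costs produced in this way are random and are not explicit. In the resulting problems the control follows the state without acting on it.

Section 2 contains the setting, the main theorem and its consequences. Necessity is proved in Section 3 and sufficiency in Section 4. Section 5 treats cases in which a derivative does exist.

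## 2. A stochastic convex problem with variable delay

Fix $T>1$ and let $\delta$ range over $[0,1]$. Let $B$ be an $m$-dimensional Brownian motion with augmented natural filtration $\{\mathcal F(t)\}$. We write $\mathbb L^{22}_{\mathcal F}$ for the Hilbert space of progressively measurable processes on $[0,T]$, of any given dimension, that are square integrable for $\mathrm d\mathbb P\otimes\mathrm dt$. Its inner product and norm are $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ and $\|\cdot\|$. The letter $C$ denotes a constant which may change from line to line.

Put $X_\delta(t)=X(t-\delta)$. For a control $u\in\mathbb L^{22}_{\mathcal F}$, the $\mathbb R^n$-valued state satisfies

$$\mathrm dX=b(t,X,X_\delta,u)\,\mathrm dt+\sigma(t,X,X_\delta,u)\,\mathrm dB,\qquad X=x_0\ \text{ on }[-1,0].\tag{2.1}$$

The cost and the *value curve* are

$$J_\delta(u)=\mathbb E\Big[\int_0^TG(t,X,X_\delta,u)\,\mathrm dt+g(X(T))\Big],\qquad V(\delta)=\inf_u\{J_\delta(u)+K(u)\}.\tag{2.2}$$

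The data do not depend on $\delta$.

**Assumption 2.1.** *The path $x_0$ is deterministic, continuous and of bounded variation. The functions $b$ and $\sigma$ are affine in $(x,y,u)$, with bounded progressively measurable linear parts and with constant terms in $\mathbb L^{22}_{\mathcal F}$.*

**Assumption 2.2.** *The function $G$ is progressively measurable and $g$ is $\mathcal F(T)$-measurable. They are convex and differentiable in $(x,y,u)$ and $x$, respectively, and their gradients are Lipschitz with a deterministic constant. At the origin, their values are integrable and their gradients are square integrable.*

**Assumption 2.3.** *The functional $K\colon\mathbb L^{22}_{\mathcal F}\to\mathbb R\cup\{\infty\}$ is lower semicontinuous and not identically infinite, and $K-\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa>0$.*

Convex control constraints may be included in $K$. Taking $u=(\dot X,H_X)$ gives the feasible problems of [12] for which

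$$L=G(t,x,y,z,h)+\tfrac\kappa2(|z|^2+|h|^2)+L_0(t,x,z,h),$$

where $L_0$ and $l$ are nonnegative normal convex integrands. Both are absorbed in $K$, so that in this case state and terminal constraints are also allowed.

**Example 2.1.** A *tracking problem* is the minimization of

$$\mathbb E\int_0^T\{c|u(t)-B(t-\delta)|^2+k(t,u(t))\}\,\mathrm dt.\tag{2.3}$$

Here $B=0$ on $[-1,0]$, $c>0$, and the random function $k$ satisfies the conditions on $G$ and is uniformly convex with a deterministic constant. Assumptions 2.1–2.3 hold, with $X=B$.

**Definition 2.1.** The space $\mathbb V$ consists of the functions $v=\sum_{j\ge0}w_j$ on $[0,1]$ such that $w_j\in H^1(0,1)$ and, for some $M<\infty$,

$$\sup|w_j|\le M2^{-j},\qquad \int_I|w_j'|^2\,\mathrm ds\le M^2|I|\tag{2.4}$$

for every $j$ and every dyadic interval $I\subset[0,1]$ of length $2^{-j}$. The infimum of $M$ over such representations is $\|v\|_{\mathbb V}$.

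**Theorem 2.1.** *For $v\colon[0,1]\to\mathbb R$, the following are equivalent.*

(i) *$v$ is the value curve of a problem satisfying Assumptions 2.1–2.3, in some dimensions.*

(ii) *$v\in\mathbb V$.*

(iii) *$v$ is the value curve of a tracking problem (2.3) with $m=3$.*

Clearly (iii) implies (i). The other implications occupy Sections 3 and 4. We first record what the theorem says about regularity.

**Corollary 2.1.** *Under Assumptions 2.1–2.3, $V$ is Hölder continuous with exponent $\frac12$, has finite $p$-variation for every $p>1$, and satisfies*

$$\Big(\int_0^{1-h}|V(\delta+h)-V(\delta)|^2\,\mathrm d\delta\Big)^{1/2}\le Ch\log\frac2h,\qquad 0<h<1.\tag{2.5}$$

*For almost every $\delta$, $V(\delta+h)-V(\delta)=O(|h|\log^2|h|)$ as $h\to0$. In general, neither the Hölder exponent nor the order in (2.5) can be improved, and $V$ can be nowhere differentiable.*

*Proof.* By (2.4), the Hölder seminorm of $w_j$ is at most $CM2^{-j/2}$, and $\|w_j'\|_{L^2}\le M$. The sum of the $p$th powers of its absolute increments over any partition is at most $M(2^{1-j}M)^{p-1}$. Its $L^2$-modulus of continuity is at most $M\min(h,2^{1-j})$. Summation of the corresponding seminorms over $j$ gives the first three assertions.

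Let $m_j$ be the Hardy–Littlewood maximal function of $w_j'$. Then $\sum_j(j+1)^{-2}m_j\in L^2$, so this sum is finite almost everywhere. The fourth assertion follows from

$$|w_j(\delta+h)-w_j(\delta)|\le C\min(|h|m_j(\delta),M2^{-j}).$$

The Hölder exponent is optimal because $H^1\subset\mathbb V$. The choice $w_j(s)=2^{-j}\operatorname{dist}(2^js,\mathbb Z)$ gives the Takagi function, which has no finite derivative at any point [2].

Finally, for $N=2,4,8,\dots$ and $N/2<j\le N$, take $w_j(s)=2^{1-N}\cos(2^{N+1}\pi s)$. This shows that

$$v(s)=\sum_N N2^{-N}\cos(2^{N+1}\pi s)$$

belongs to $\mathbb V$. For $h=2^{-N-1}$, Bessel's inequality gives $\|v(\cdot+h)-v\|_{L^2(0,1)}\ge2Nh$. By Hölder continuity, the interval $(1-h,1)$ contributes only $O(h)$ to this norm. □

## 3. The dual variable and the regularity of the value

### 3.1. The delay operator

Let $\mathbb H=\mathbb L^{22}_{\mathcal F}\times\mathbb L^{22}_{\mathcal F}$. As in [12], we identify $\xi=(\dot X,H_X)\in\mathbb H$ with the Itô process $X$ having these coefficients and initial path $x_0$. Write $S_\delta\xi=X_\delta$. The map $S_\delta\colon\mathbb H\to\mathbb L^{22}_{\mathcal F}$ is affine. Its linear part $S^0_\delta$ corresponds to $x_0=0$, and is bounded uniformly in $\delta$.

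**Lemma 3.1.** *For $\xi\in\mathbb H$ and $q\in\mathbb L^{22}_{\mathcal F}$, the function $f(r)=\langle\!\langle q,S_r\xi\rangle\!\rangle$ belongs to $H^1(0,1)$, and*

$$\|f'\|_{L^2}\le C\|q\|(1+\|\xi\|),\qquad \|S_r\xi-S_{r'}\xi\|\le C(1+\|\xi\|)|r-r'|^{1/2}.$$

*The same holds for $S^0$, with $\|\xi\|$ in place of $1+\|\xi\|$.*

*Proof.* Let $\epsilon=\sum_i\epsilon_i\mathbf 1_{[r_i,r_{i+1})}$ be a step function on $[0,1]$. Then

$$\sum_i\epsilon_i\{X(t-r_{i+1})-X(t-r_i)\}=-\int_{t-1}^t\epsilon(t-s)\,\mathrm dX(s).$$

Apply Young's convolution inequality to the finite variation part of $X$, and the Itô isometry and Fubini's theorem to its martingale part. This gives

$$\Big\|\sum_i\epsilon_i(S_{r_{i+1}}\xi-S_{r_i}\xi)\Big\|\le\|\epsilon\|_{L^2}\{\operatorname{Var}(x_0)+T^{1/2}\|\dot X\|+\|H_X\|\}.$$

A single step gives the Hölder estimate. Pairing with $q$ and using the Riesz representation theorem in $L^2(0,1)$ gives the assertions about $f$. □

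### 3.2. Comparison curves

For $\xi,\Pi\in\mathbb H$ and $Y,u\in\mathbb L^{22}_{\mathcal F}$, define

$$A(\xi,Y,u)=(b,\sigma)(\cdot,X,Y,u),\qquad \Gamma(\xi,Y,u)=\mathbb E\Big[\int_0^TG(t,X,Y,u)\,\mathrm dt+g(X(T))\Big],$$

$$\mathcal M(\xi,Y,u,\Pi)=\Gamma(\xi,Y,u)+\langle\!\langle\Pi,\xi-A(\xi,Y,u)\rangle\!\rangle .$$

The map $A$ is continuous and affine, and $\mathcal M$ has a Lipschitz gradient. Subscripts $\xi$, $Y$ and $u$ will denote partial derivatives.

Equation (2.1) reads $\xi=A(\xi,S_\delta\xi,u)$. The usual contraction argument in an exponentially weighted norm shows that

$$\mathcal R_\delta=(\mathrm{Id}-A_\xi-A_YS^0_\delta)^{-1}$$

exists and is bounded uniformly in $\delta$. The state and the adjoint variable associated with $(\delta,u)$ are

$$\xi=\mathcal R_\delta A(0,S_\delta0,u),\qquad \Pi=-\mathcal R_\delta^*\{\Gamma_\xi+(S^0_\delta)^*\Gamma_Y\},\tag{3.1}$$

where the gradients are evaluated at $(\xi,S_\delta\xi,u)$. With these choices,

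$$\mathcal M_\xi+(S^0_\delta)^*\mathcal M_Y=0,\qquad\nabla J_\delta(u)=\mathcal M_u.\tag{3.2}$$

We write $\Pi=(P,H_P)$ and $\dot Q=\mathcal M_Y$. The first identity in (3.2) is the weak form of the anticipated backward equation [12, (4.16)], and $\dot Q$ is the dual variable in [12, (4.22)].

Since $J_\delta+K$ is proper, lower semicontinuous and uniformly convex, it has a unique minimizer $u^\delta$. We denote the associated processes by $\xi^\delta$, $\Pi^\delta$ and $\dot Q^\delta$, and set

$$\Theta_\delta(r)=V(\delta)+\langle\!\langle\dot Q^\delta,S_r\xi^\delta-S_\delta\xi^\delta\rangle\!\rangle .$$

**Proposition 3.1.** *Under Assumptions 2.1–2.3, the processes $u^\delta$, $\xi^\delta$, $\Pi^\delta$ and $\dot Q^\delta$ are $\frac12$-Hölder in $\delta$, in their Hilbert norms. Moreover, $\Theta_\delta\in H^1(0,1)$ and*

$$|V(r)-\Theta_\delta(r)|\le C|r-\delta|,\qquad\|\Theta_r'-\Theta_\delta'\|_{L^2}\le C|r-\delta|^{1/2}.\tag{3.3}$$

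*Proof.* By Lemma 3.1 and the resolvent identity, $\mathcal R_\delta$ is $\frac12$-Hölder in operator norm. By (3.1) and (3.2), for $u$ in a bounded set, $\xi$, $S_\delta\xi$, $\Pi$, $\dot Q$ and $\nabla J_\delta(u)$ are therefore Lipschitz in $u$ and $\frac12$-Hölder in $\delta$.

We now use a standard stability argument (see [5]). We have $-\nabla J_\delta(u^\delta)\in\partial K(u^\delta)$. Since $\nabla J_r$ is monotone and $\partial K$ is strongly monotone,

$$\kappa\|u^r-u^\delta\|\le\|\nabla J_r(u^\delta)-\nabla J_\delta(u^\delta)\|.\tag{3.4}$$

Taking $\delta=0$ shows that the minimizers are bounded, and the first assertion follows. Lemma 3.1 then shows that $\Theta_\delta\in H^1$ and gives the second inequality in (3.3).

Let $h=|r-\delta|$, and let $\xi'$ be the state associated with $(r,u^\delta)$. Both $\xi'-\xi^\delta$ and $S_r\xi'-S_\delta\xi^\delta$ have norm $O(h^{1/2})$. Taylor's formula and (3.2) give

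$$\begin{aligned}V(r)-V(\delta)&\le \mathcal M(\xi',S_r\xi',u^\delta,\Pi^\delta)-\mathcal M(\xi^\delta,S_\delta\xi^\delta,u^\delta,\Pi^\delta)\\&=\langle\!\langle\dot Q^\delta,S_r\xi'-S_\delta\xi'\rangle\!\rangle+O(h)\\&=\langle\!\langle\dot Q^\delta,S_r\xi^\delta-S_\delta\xi^\delta\rangle\!\rangle+O(h).\end{aligned}\tag{3.5}$$

The last step uses $\|S^0_r-S^0_\delta\|=O(h^{1/2})$. Exchanging $r$ and $\delta$ gives

$$V(r)-V(\delta)\ge\langle\!\langle\dot Q^r,S_r\xi^r-S_\delta\xi^r\rangle\!\rangle-Ch.$$

Replacing $(\dot Q^r,\xi^r)$ by $(\dot Q^\delta,\xi^\delta)$ changes the right-hand side by $O(h)$. This proves the first inequality in (3.3). □

*Proof of Theorem 2.1, (i)⟹(ii).* We glue the curves $\Theta_\delta$ by partitions of unity, in the manner of Whitney. Let $\phi_{j,i}(s)=(1-|2^js-i|)^+$ and

$$V_j=\sum_{i=0}^{2^j}\phi_{j,i}\,\Theta_{i2^{-j}}.$$

By (3.3), $\sup|V_j-V|\le C2^{-j}$.

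Let $I$ be a dyadic interval of length $2^{-j}$ with left endpoint $\delta$. On $I$, each of $V_j-\Theta_\delta$ and $V_{j+1}-\Theta_\delta$ is a sum of at most two terms $\phi(\Theta_r-\Theta_\delta)$, where $r\in I$, $0\le\phi\le1$ and $|\phi'|\le2^{j+1}$. By (3.3), $|\Theta_r-\Theta_\delta|\le C2^{-j}$ on $I$, and the derivative of each such term has $L^2(I)$-norm at most $C2^{-j/2}$. Hence (2.4) holds with $w_0=V_1$ and $w_j=V_{j+1}-V_j$ for $j\ge1$. □

## 4. The realization of value curves

Let $W$ be a standard Brownian motion in $\mathbb R^3$, indexed by $[0,1]$. Let $\mathcal C$ be the set of $F\in C^1(\mathbb R^3)$ for which $|F(0)|$, $|\nabla F(0)|$ and the Lipschitz constant of $\nabla F$ are at most $1$. This set is convex, and is compact under locally uniform convergence. Let $\mathcal A\subset C[0,1]$ consist of the functions

$$s\mapsto\mathbb E[F(W,W(s))],$$

where $w\mapsto F(w,\cdot)$ is a Borel map from $C([0,1];\mathbb R^3)$ to $\mathcal C$.

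**Theorem 4.1.** *There is an absolute constant $C_0$ such that $v\in C_0\mathcal A$ whenever $\|v\|_{\mathbb V}\le1$.*

For a finite signed measure $\mu$ on $[0,1]$, put

$$\mathcal N(\mu)=\sup_{F\in\mathcal C}\int F(W(s))\,\mu(\mathrm ds).$$

The theorem will follow by separation from the inequality

$$\Big|\int v\,\mathrm d\mu\Big|\le C_0\|v\|_{\mathbb V}\,\mathbb E[\mathcal N(\mu)].\tag{4.1}$$

Until Section 4.4, we fix $\mu$ with total mass zero.

### 4.1. Local oscillations

The function $\epsilon(s)=\mu((s,\infty))$ has bounded variation and vanishes outside $[0,1)$. For a bounded Borel set $E\subset\mathbb R$, define

$$\lambda(E)=|E|^{1/2}\min_{c\in\mathbb R}\|\epsilon-c\|_{L^2(E)}.$$

This is increasing in $E$. By the Cauchy–Schwarz inequality, disjoint subsets $E_i$ of $E$ satisfy

$$\sum_i\lambda(E_i)\le\eta\lambda(E)\quad\text{whenever}\quad\sum_i|E_i|\le\eta^2|E|.\tag{4.2}$$

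For $j\ge0$, let $\mathcal I_j$ be the family of intervals $[(i-1)2^{-j},(i+1)2^{-j}]$, $i\in\mathbb Z$. Write $3I$ for the interval concentric with $I$ and three times as long. We call $I\in\mathcal I_j$ *regular* if $j\ge3$ and $0<\lambda(3I)\le32\lambda(I)$. A regular interval meets $[0,1]$, so that $3I\subset[-\frac12,\frac32]$.

**Lemma 4.1.** *For $v\in\mathbb V$,*

$$\Big|\int v\,\mathrm d\mu\Big|\le C\|v\|_{\mathbb V}\Big(\|\epsilon\|_{L^2}+\sum_{I\ \mathrm{regular}}\lambda(I)\Big).$$

*Proof.* Put $\Sigma=\sum_j\sum_{I\in\mathcal I_j}\lambda(I)$. This is finite, since $\lambda(I)\le|I|\,|\mu|(I)$.

Take a representation (2.4), and extend each $w_j$ continuously by constants. If $I\in\mathcal I_j$ is the support of $\phi_{j,i}$, then $\|(\phi_{j,i}w_j)'\|_{L^2(I)}\le2M|I|^{1/2}$. Also, for any constant $c$,

$$\int\phi_{j,i}w_j\,\mathrm d\mu=\int_I(\epsilon-c)(\phi_{j,i}w_j)'\,\mathrm ds.$$

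Summation gives $|\int v\,\mathrm d\mu|\le2M\Sigma$.

For $j\ge3$ and $I\in\mathcal I_j$, the interval $3I$ lies in a member of $\mathcal I_{j-3}$. Each such member contains fewer than $16$ intervals of $\mathcal I_j$. Hence $\sum_{j\ge3}\sum_{I\in\mathcal I_j}\lambda(3I)\le16\Sigma$, and the irregular intervals with $j\ge3$ contribute at most $\Sigma/2$ to $\Sigma$. The levels $j\le2$ contribute at most $C\|\epsilon\|_{L^2}$. □

### 4.2. Good cubes

Extend $W$ to a two-sided Brownian motion, and put $Z(s)=W(s)-W(-1)$ for $s\in[-1,2]$. Define

$$\Lambda(F)=\int F(Z(s))\,\mu(\mathrm ds),\qquad E_D=\{s\in[-1,2]:Z(s)\in D\}.$$

A cube is a set $D=z_D+\ell[-\frac12,\frac12)^3$, and its *core* is $D^\circ=z_D+\ell[-\frac14,\frac14)^3$. Fix $\chi\in C_c^\infty((-\frac12,\frac12)^3)$ equal to $1$ near $[-\frac14,\frac14]^3$. For a polynomial $p$ of degree at most two, set

$$|p|_*=|p(0)|+|\nabla p(0)|+|\nabla^2p|,\qquad p_D(y)=\ell^2(\chi p)\Big(\frac{y-z_D}\ell\Big),$$

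where matrices carry the operator norm. Thus $p_D$ is supported in the interior of $D$, and $\nabla^2p_D=\nabla^2p$ on the core.

**Definition 4.1.** For a given path $Z$, the cube $D$ is *$(a,\eta)$-good* if

(i) $|E_D|>0$ and $|E_{D\setminus D^\circ}|\le\eta^2|E_D|$;

(ii) for every symmetric matrix $H$ with $|H|\le1$, there is a polynomial $p$ with $\nabla^2p=H$, $|p|_*\le a$ and $\Lambda(p_D)\ge\lambda(E_D)$.

In a good cube we can therefore increase $\Lambda$ while prescribing the change of the Hessian on the core. It is essential in the next lemma that $a$ does not depend on $\eta$.

**Lemma 4.2.** *There are absolute constants $R,a\ge1$ and, for each $\eta\in(0,1)$, a constant $c_\eta>0$ depending only on $\eta$, with the following property. Let $I\in\mathcal I_j$ be regular, and fix a deterministic grid of cubes of side $R2^{-j/2}$. On an event of probability at least $c_\eta$, the grid contains an $(a,\eta)$-good cube $D$ with $I\subset E_D\subset3I$.*

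*Proof.* Brownian scaling multiplies $\Lambda(p_D)$ and $\lambda(E_D)$ by the same factor, as does multiplication of $\mu$ by a positive constant. After scaling and shifting time, we may thus suppose that $I=[-1,1]$, that the grid has side $R$, and that

$$\min_c\|\epsilon-c\|_{L^2(I)}=1.\tag{4.3}$$

By regularity, $\lambda(3I)\le32\sqrt2<46$. Hence some function $e=\epsilon-c$ satisfies $\|e\|_{L^2(3I)}\le19$.

Let $\tau=1/\lceil\eta^{-2}\rceil$. By averaging, there are intervals $[t_0,t_1]\subset[-3,-1]$ and $[t_2,t_3]\subset[1,3]$, each of length $\tau$, such that

$$\frac1\tau\int_{t_0}^{t_1}|e|\,\mathrm ds\le19,\qquad\frac1\tau\int_{t_2}^{t_3}|e|\,\mathrm ds\le19.\tag{4.4}$$

*Step 1: a change of measure.* Put $\zeta=(80R,0,0)$, and let $D$ be the grid cube containing $Z(t_0)+\zeta$. Define the adapted drift

$$\theta=\tau^{-1}(z_D-Z(t_0))\mathbf 1_{(t_0,t_1]}+\tau^{-1}\zeta\,\mathbf 1_{(t_2,t_3]},\qquad|\theta|\le81R/\tau.$$

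Let $\tilde{\mathbb P}$ be the Girsanov measure under which $\tilde Z=Z-\int\theta\,\mathrm ds$ is a Brownian motion. Its density has second moment at most $\exp(2(81R)^2/\tau)$. By the Cauchy–Schwarz inequality, it suffices to obtain the conclusion with $\tilde{\mathbb P}$-probability at least $\frac12$.

Under $\tilde{\mathbb P}$, the process $\beta=\tilde Z-\tilde Z(t_0)$ is a two-sided Brownian motion based at time $t_0$, and

$$Z(s)=\begin{cases}Z(t_0)+\beta(s),&s\le t_0,\\ z_D+\beta(s),&t_1\le s\le t_2,\\ z_D+\zeta+\beta(s),&s\ge t_3.\end{cases}$$

Let $\Omega_1$ be the event that $|\beta|<R/4$ on $[t_0,t_3]$, that $|\beta-\zeta|>2R$ before $t_0$, and that $|\beta+\zeta|>2R$ after $t_0$. By the hitting probability for balls in $\mathbb R^3$, each of the last two conditions fails with probability at most $2R/|\zeta|=\frac1{40}$. Since $t_3-t_0\le6$, we can fix an absolute $R$ for which $\tilde{\mathbb P}(\Omega_1)\ge\frac9{10}$. On $\Omega_1$,

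$$I\subset[t_1,t_2]\subset E_{D^\circ}\subset E_D\subset(t_0,t_3)\subset3I.$$

In particular, $|E_{D\setminus D^\circ}|\le2\tau\le\eta^2|E_D|$, which is condition (i).

*Step 2: an upper bound.* Put $\Xi(p)=\int_{t_0}^{t_3}e\,\mathrm dp_D(Z)$. This is an Itô integral, since $D$ is known at time $t_0$. As $e$ has bounded variation, it is also given pathwise by integration by parts. It follows that $\Xi(p)=\Lambda(p_D)$ on $\Omega_1$. By Itô's formula,

$$\Xi(p)=\int_{t_0}^{t_3}e\,\langle\nabla p_D(Z),\mathrm d\tilde Z\rangle+\int_{t_0}^{t_3}e\,\{\tfrac12\Delta p_D(Z)+\langle\nabla p_D(Z),\theta\rangle\}\,\mathrm ds.$$

The bound on $\|e\|_{L^2(3I)}$ and (4.4) give $\tilde{\mathbb E}|\Xi(p)|\le C|p|_*$, with $C$ independent of $\tau$. Apply this to a basis of the polynomials and use Markov's inequality. We obtain an absolute $a_1$ such that, with $\tilde{\mathbb P}$-probability at least $\frac9{10}$,

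$$|\Xi(p)|\le a_1|p|_*\quad\text{for all }p.\tag{4.5}$$

*Step 3: a lower bound.* Let $p^0(y)=y_1/R$, so that $p^0_D(y)=(y-z_D)_1$ on the core. Let $\bar e$ be the mean of $e$ over $[t_1,t_2]$. On $\Omega_1$,

$$\Xi(p^0)=\Big\{\Big(\int_{t_0}^{t_1}+\int_{t_2}^{t_3}\Big)e\,\mathrm dp^0_D(Z)+\bar e\,(\beta_1(t_2)-\beta_1(t_1))\Big\}+\int_{t_1}^{t_2}(e-\bar e)\,\mathrm d\beta_1.$$

The term in braces is determined by the values $\tilde Z(s)$, $s\notin(t_1,t_2)$. Under $\tilde{\mathbb P}$, the last integral is Gaussian. It is independent of those values because its integrand has mean zero, and by (4.3) its variance is at least $1$. The right-hand side therefore lies in $[-\frac14,\frac14]$ with probability less than $\frac15$.

Consequently $\Omega_1$, (4.5) and $|\Xi(p^0)|>\frac14$ hold together with $\tilde{\mathbb P}$-probability at least $\frac12$. On this event, given $H$, take

$$p(y)=\tfrac12\langle Hy,y\rangle\pm4(a_1+46)p^0(y),$$

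with the sign of $\Xi(p^0)$. Then $\Lambda(p_D)\ge46\ge\lambda(E_D)$, so that condition (ii) holds with $a=1+4(a_1+46)$. □

### 4.3. Adding the scales

The next lemma is deterministic.

**Lemma 4.3.** *Let $R$ and $a$ be as in Lemma 4.2. There are absolute constants $\eta\in(0,1)$ and $C$ with the following property. Let $\mathcal D_0,\mathcal D_1,\dots$ be nested grids with sides $\ell_i=4^{-i}\ell_0$, where $\ell_0\le R$. Then, for every continuous path,*

$$\sum_{i\ge0}\ \sum_{\substack{D\in\mathcal D_i\\ D\ (a,\eta)\text{-good}}}\lambda(E_D)\le C\,\mathcal N(\mu).$$

*Proof.* Choose $a_2\ge1$ such that, whenever $|p|_*\le a$ and $D$ has side $\ell$, the Hessian of $p_D$ is bounded by $a_2$ and has Lipschitz constant at most $a_2/\ell$. Put $\gamma=1/(4a_2)$ and $q=1+\gamma/4$. Choose an integer $N$ with $q^{-N}\le\frac34$, and let $\eta=1/(2N+2)$.

Each cube has $64$ children, eight of which form its core. Attach a nonnegative integer $\nu$ to each cube, starting with $\nu=0$ on $\mathcal D_0$. For a child $D'$ of $D$, set

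$$\nu(D')=\begin{cases}\nu(D)&\text{if $D$ is not good},\\(\nu(D)-1)^+&\text{if $D$ is good and }D'\subset D^\circ,\\ \nu(D)+N&\text{if $D$ is good and }D'\not\subset D^\circ.\end{cases}$$

Let $\rho(D)=\frac12q^{-\nu(D)}$.

*Step 1: the test function.* Starting from $F_0=0$, we construct smooth functions $F_i$ such that

$$|\nabla^2F_i|\le1-\rho(D)\quad\text{on each }D\in\mathcal D_i.\tag{4.6}$$

Suppose that $F_i$ is given. For each of the finitely many good cubes $D\in\mathcal D_i$, choose $p$ as in Definition 4.1(ii) with $H=-\nabla^2F_i(z_D)$. Set

$$F_{i+1}=F_i+\gamma\sum_{D\in\mathcal D_i\ \mathrm{good}}\rho(D)\,p_D .$$

The summands have disjoint supports. Hence $\nabla^2F_i$ has Lipschitz constant at most $\sum_{i'<i}1/(8\ell_{i'})\le1/(24\ell_i)$. In particular, $|\nabla^2F_i-\nabla^2F_i(z_D)|\le\frac14$ on each $D\in\mathcal D_i$.

Let $D$ be good and write $\rho=\rho(D)\le\frac12$. On its core,

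$$\nabla^2F_{i+1}=(1-\gamma\rho)\nabla^2F_i+\gamma\rho\{\nabla^2F_i-\nabla^2F_i(z_D)\},$$

and so

$$|\nabla^2F_{i+1}|\le(1-\gamma\rho)(1-\rho)+\tfrac14\gamma\rho\le1-q\rho.$$

On the rest of $D$, we have $|\nabla^2F_{i+1}|\le1-\rho+\gamma a_2\rho=1-\frac34\rho$. Nothing changes on the other cubes. This proves (4.6) at level $i+1$.

Summing geometric series shows that $|F_i|$ and $|\nabla F_i|$ are also bounded by an absolute constant. Every translate of $F_i$ therefore belongs to a fixed multiple of $\mathcal C$. If $\mathcal G_i$ denotes the set of good cubes of levels less than $i$, we obtain

$$\gamma\sum_{D\in\mathcal G_i}\rho(D)\lambda(E_D)\le\Lambda(F_i)\le C\,\mathcal N(\mu).\tag{4.7}$$

*Step 2: removing the weights.* By (4.2) and Definition 4.1(i), the children $D'$ of any cube $D$ satisfy

$$\sum_{D'}\nu(D')\lambda(E_{D'})-\nu(D)\lambda(E_D)\le\begin{cases}0&\text{if $D$ is not good},\\ \tfrac12\lambda(E_D)&\text{if $D$ is good and }\nu(D)=0,\\-\tfrac12\lambda(E_D)&\text{if $D$ is good and }\nu(D)\ge1.\end{cases}$$

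Indeed, in the second case the sum over the children is at most $N\eta\lambda(E_D)$. In the third case it is at most $\{\nu(D)-1+(N+1)\eta\}\lambda(E_D)$.

Sum these inequalities over all cubes of levels less than $i$. The left-hand sides telescope to $\sum_{D\in\mathcal D_i}\nu(D)\lambda(E_D)\ge0$. Thus the cubes with $\nu=0$, for which $\rho=\frac12$, carry at least half of $\sum_{D\in\mathcal G_i}\lambda(E_D)$. By (4.7),

$$\frac\gamma4\sum_{D\in\mathcal G_i}\lambda(E_D)\le C\,\mathcal N(\mu).$$

It remains to let $i\to\infty$. □

### 4.4. Completion of the proofs

*Proof of Theorem 4.1.* Take $\eta$ from Lemma 4.3 and fix $j_0\in\{3,4,5,6\}$. Use nested grids of sides $R2^{-j/2}$, where $j=j_0+4i$. For each regular $I$ at one of these levels, let $\Omega_I$ be the event given by Lemma 4.2.

At most five intervals $I\in\mathcal I_j$ can satisfy $I\subset E_D\subset3I$ for the same cube $D$. Hence Lemma 4.3 gives

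$$\sum_I\mathbf 1_{\Omega_I}\lambda(I)\le5\sum_{D\ \mathrm{good}}\lambda(E_D)\le C\,\mathcal N(\mu).$$

Taking expectations and summing over $j_0$, we obtain $\sum_{I\ \mathrm{regular}}\lambda(I)\le C\,\mathbb E[\mathcal N(\mu)]$. The choices $F(y)=\pm y_1$ give

$$\mathbb E[\mathcal N(\mu)]\ge\mathbb E\Big|\int_0^1\epsilon\,\mathrm dW_1\Big|=\sqrt{2/\pi}\,\|\epsilon\|_{L^2}.$$

With Lemma 4.1, this proves (4.1) when $\mu$ has total mass zero.

For general $\mu$, subtract an atom of mass $\mu([0,1])$ at $0$. Since $|\mu([0,1])|\le\mathcal N(\mu)$, this at most doubles $\mathcal N(\mu)$. Since also $|v(0)|\le2\|v\|_{\mathbb V}$, inequality (4.1) follows with a larger constant.

Next, the convex set $\mathcal A$ is closed in $C[0,1]$. To see this, let $v_i\to v$, where $v_i$ is generated by the field $F_i$. The fields are bounded in the $L^2$ space of the product of Wiener measure and standard Gaussian measure on $\mathbb R^3$. By Mazur's lemma, some sequence of convex combinations of their tails converges almost everywhere. By compactness of $\mathcal C$, it converges in $\mathcal C$ for almost every path. The limit generates $v$, by dominated convergence.

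Finally, $\sup_{f\in\mathcal A}\int f\,\mathrm d\mu=\mathbb E[\mathcal N(\mu)]$, because an almost optimal $F$ can be selected measurably from a countable dense subset of $\mathcal C$. By (4.1), no measure strictly separates a function with $\|v\|_{\mathbb V}\le1$ from $C_0\mathcal A$. The Hahn–Banach theorem completes the proof. □

*Proof of Theorem 2.1, (ii)⟹(iii).* By Theorem 4.1, there are $\alpha>0$ and a field $F$ such that

$$v(s)=\alpha(T-1)\,\mathbb E[F(W,W(s))].$$

Take $m=3$. For $t\ge1$, the path $W^t(s)=B(t-s)-B(t)$, $s\in[0,1]$, is a standard Brownian motion and is $\mathcal F(t)$-measurable. Define the progressively measurable function

$$f(t,y)=\alpha\langle y-B(t),y\rangle+\alpha\mathbf 1_{[1,T]}(t)\,F(W^t,y-B(t)).$$

At $y=B(t-\delta)$ the first term has mean zero. Hence

$$\mathbb E\int_0^Tf(t,B(t-\delta))\,\mathrm dt=v(\delta).\tag{4.8}$$

We now write $f$ as a Moreau envelope. The Hessian of $\varphi(t,y)=2\alpha|y|^2-f(t,y)$ lies between $\alpha\,\mathrm{Id}$ and $3\alpha\,\mathrm{Id}$. Let $\varphi^*$ be its convex conjugate in $y$, and put

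$$k(t,u)=\varphi^*(t,4\alpha u)-2\alpha|u|^2.$$

The Hessian of $k$ lies between $\frac43\alpha\,\mathrm{Id}$ and $12\alpha\,\mathrm{Id}$. The integrability conditions at the origin hold for $f$, and pass to $k$ by the uniform convexity of $\varphi$. Since $\varphi^{**}=\varphi$,

$$\min_u\{2\alpha|u-y|^2+k(t,u)\}=2\alpha|y|^2-\varphi(t,y)=f(t,y).$$

For $y=B(t-\delta)$, the minimizer $\nabla\varphi(t,y)/(4\alpha)$ belongs to $\mathbb L^{22}_{\mathcal F}$. By (4.8), problem (2.3) with $c=2\alpha$ has value curve $v$. □

## 5. Cases in which delay has a marginal price

Nowhere differentiability requires several features at once. For example, if $\sigma=0$ and $x_0\in H^1$, then $\|S_r\xi^\delta-S_\delta\xi^\delta\|\le C|r-\delta|$, so that $V$ is Lipschitz by (3.3). The dimension in Theorem 2.1(iii) also matters.

**Proposition 5.1.** *The value curve of a tracking problem with $m=1$ belongs to $H^1(0,1)$.*

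*Proof.* Pointwise minimization gives $V(\delta)=\mathbb E\int_0^Tf(t,B(t-\delta))\,\mathrm dt$, where $|f_{yy}|\le2c$ and $f_y(\cdot,0)\in\mathbb L^{22}_{\mathcal F}$. Write

$$f(t,y)=f(t,0)+f_y(t,0)y+\int_{\mathbb R}f_{yy}(t,z)\varphi_z(y)\,\mathrm dz,$$

where $\varphi_z(y)=(y-z)^+$ for $z>0$ and $\varphi_z(y)=(z-y)^+$ for $z<0$. Let $p_s$ be the density of $B(s)$. For a step function $\epsilon$ on $[0,1]$, Tanaka's formula gives

$$\mathbb E\Big|\int_0^t\epsilon(t-s)\,\mathrm d\varphi_z(B(s))\Big|\le\|\epsilon\|_{L^2}\,\mathbb P(B(T)>|z|)^{1/2}+\frac12\int_0^t|\epsilon(t-s)|p_s(z)\,\mathrm ds.$$

The integral of the right-hand side over $z$ is at most $C\|\epsilon\|_{L^2}$. The linear term of $f$ is covered by Lemma 3.1. Thus $|\sum_i\epsilon_i\{V(r_{i+1})-V(r_i)\}|\le C\|\epsilon\|_{L^2}$, which implies that $V\in H^1$. □

We have not determined the value curves of tracking problems with $m=2$.

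For deterministic autonomous data, the anticipating integral of Section 1 can be avoided by a change of time. Such transformations are classical in the calculus of variations; see [11] for the related question of the constancy of the Hamiltonian in deterministic problems with delay.

**Theorem 5.1.** *In addition to Assumptions 2.1 and 2.2, suppose that $b$, $\sigma$, $G$ and $g$ do not depend on $(\omega,t)$ and that $x_0$ is constant. Let $K(u)=\frac\kappa2\|u\|^2$, with $\kappa>0$, for controls with values in a given nonempty closed convex set, and $K(u)=\infty$ otherwise. Then $V$ is continuously differentiable on $\{\delta\in(0,1):T/\delta\notin\mathbb N\}$, and*

$$V'(\delta)=\int_0^T\psi_\delta(t)\,\mathbb E\Big[G+\frac\kappa2|u^\delta|^2-\langle P,b\rangle-\frac12\langle H_P,\sigma\rangle\Big]\mathrm dt.\tag{5.1}$$

*The bracket is evaluated along the optimal solution. If $T=N\delta+r$ with $N\in\mathbb N$ and $0<r<\delta$, then $\psi_\delta$ is the $\delta$-periodic function equal to $-N/r$ on $[0,r)$ and to $(N+1)/(\delta-r)$ on $[r,\delta)$.*

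*Proof.* We have $\int_0^\delta\psi_\delta=1$ and $\int_0^T\psi_\delta=0$. For small $h$, put $\alpha=1+h\psi_\delta>0$ and $\tau(t)=\int_0^t\alpha\,\mathrm ds$. Then

$$\tau(0)=0,\qquad\tau(T)=T,\qquad\tau(t)-(\delta+h)=\tau(t-\delta).$$

The process $\int\alpha^{-1/2}\,\mathrm d(B\circ\tau)$ is a Brownian motion which generates $\{\mathcal F(\tau(t))\}$. Since the data are deterministic, $V(\delta+h)$ is the value of the problem with delay $\delta$, coefficients $(\alpha b,\alpha^{1/2}\sigma)$ and running cost $\alpha(G+\frac\kappa2|u|^2)$. Let $\mathcal J_h$ be its total cost and $u_h$ its minimizer.

By (3.1) and (3.2), the state, the adjoint variable and $\nabla\mathcal J_h(u)$ are Lipschitz in $(h,u)$ for bounded $u$. The argument for (3.4) then gives $\|u_h-u_0\|=O(|h|)$.

Let $\mathcal E(u)$ be the right-hand side of (5.1) computed from a control $u$, with its state and adjoint variable at $h=0$. It is locally Lipschitz in $u$. Expand the corresponding functional $\mathcal M$ as in (3.5). By (3.2), the change of state contributes only $O(h^2)$. Since $\alpha^{1/2}=1+\frac12h\psi_\delta+O(h^2)$, we obtain

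$$\mathcal J_h(u)-\mathcal J_0(u)=h\,\mathcal E(u)+O(h^2),$$

uniformly for bounded $u$. Formula (5.1) now follows from

$$\mathcal J_h(u_h)-\mathcal J_0(u_h)\le V(\delta+h)-V(\delta)\le\mathcal J_h(u_0)-\mathcal J_0(u_0).$$

By Proposition 3.1, the expectation in (5.1) is continuous in $\delta$ with values in $L^1(0,T)$. On the stated set, $\psi_{\delta'}\to\psi_\delta$ boundedly and almost everywhere as $\delta'\to\delta$. Hence $V'$ is continuous there. □

**Example 5.1.** Take $n=m=1$, $X=B$, $G=y^2$ and $g=0$, with unconstrained controls. Then $u^\delta=0$ and $H_P(t)=-2(T-\delta-t)^+$. The expectation in (5.1) is $(t-\delta)^++(T-\delta-t)^+$, and integration by parts gives $V'(\delta)=-(T-\delta)$. This agrees with the directly computed value $V(\delta)=\frac12(T-\delta)^2$.
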